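\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\prosh}{\textsc{ProSh}}
\newcommand{\rosh}{\textsc{RoSh}}

\title{\rosh: Rollover Shielding for Model-free Reinforcement Learning\\
in Stochastic Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shield should keep a learning agent safe without ruling out the best safe
behaviour. The model-free shield \prosh{} of Hamel-De le Court, Ohlmann and
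Belardinelli does this with a learned cost critic, but its optimality theorem
covers only deterministic environments. We introduce Rollover Shielding
(\rosh), which preserves optimality asymptotically in stochastic constrained
MDPs. \rosh{} sets the risk allowance of an episode from what earlier episodes
spent. It uses the same critic, and no model or simulator. If the actor is
updated between blocks of episodes, then with probability $1-\delta$ every
executed policy satisfies the cost bound of \prosh. In the $k$-th episode of a
block run at confidence $1-\delta$, a feasible actor is overruled with
probability at most $18\sqrt{\ln(2/\delta)/k}$. For safety in expectation, a
simpler rule achieves $\sqrt{8/(k+7)}$. Neither rate depends on the state
space, the horizon, the size of the costs or a Slater margin. We prove that
both are optimal up to absolute constants for the guarantees they provide, and
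that optimality is impossible with $\delta=0$.
\end{abstract}

\section{Introduction}

An agent that learns in a physical system must respect safety requirements
before it knows how the system behaves. Constrained Markov Decision Processes
(CMDPs)~\cite{altman} express such a requirement as a threshold $d$ on the
expected discounted cost. A \emph{shield} enforces it by overruling the agent
when necessary, so that the agent only has to pursue reward.

Hamel-De le Court, Ohlmann and Belardinelli~\cite{prosh} showed that a shield
can be built from a learned cost critic alone. Let $\Delta_b$ be the error of
the critic and $\gamma_c$ the cost discount factor. Started with budget $x_0$,
their method \prosh{} keeps the cost of every shielded policy at most
$x_0+2\Delta_b/(1-\gamma_c)$. If the environment is \emph{deterministic}, the
budget $x_0=d+2\Delta_b/(1-\gamma_c)$ suffices to reach the constrained
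optimum.\footnote{We quote Theorems~1 and~3 of~\cite{prosh} as they are stated
in its appendix. The risk variable used there is $\gamma_c$ times our budget.}
They leave the stochastic case to future work.

In a stochastic environment, an optimal policy may spend much more than $d$
after a rare event and nothing otherwise. The critic does not reveal that the
event is rare. Repeated episodes do, because most of them leave their budget
unused. Our method \rosh{} turns this unused budget into a larger, randomized
allowance for later episodes. We make the following contributions.
\begin{enumerate}
\item We extend the safety and near-optimality theorem
of~\cite[Theorem~4]{prosh} to stochastic CMDPs on general state spaces, with
the slightly smaller slack $(1+\gamma_c)\Delta_b/(1-\gamma_c)$
(Theorem~\ref{thm:main}).
\item We show that \emph{every} feasible actor passes through the shield
unchanged in episode $k$, except with probability $O(1/\sqrt k)$. The constant
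does not depend on the CMDP (Theorems~\ref{thm:perm} and~\ref{thm:cert}).
\item We prove matching lower bounds, which hold even with an exact critic
(Theorem~\ref{thm:lower}).
\end{enumerate}

The extension has a price. The cost bound of \prosh{} holds with probability
one over training, whereas ours holds with probability $1-\delta$, or in
expectation. Theorem~\ref{thm:lower}(a) shows that some such relaxation is
necessary. Our episode-wise bounds also require the actor to stay fixed within
a block of episodes. All proofs are in the appendix.

\paragraph{Related Work.}
We discuss the closest results and the sources of our techniques.

\textbf{Model-based shielding} goes back to~\cite{alshiekh}. With known safety
dynamics, risk augmentation is safe and preserves optimality in stochastic
MDPs~\cite{hbg}. Robust shielding~\cite{robust} extends this to unknown MDPs by
estimating the transition probabilities of a finite safety abstraction. It
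certifies all compliant policies at once, but its optimality bound depends on
the error of that model and on a Slater margin. We estimate no transition
probabilities and need no abstraction. Heck et al.~\cite{heck} prove that a
shield which sees only the current path cannot in general make all policies
safe while leaving all safe policies unchanged, even when the MDP is known.
Remark~\ref{rem:reach} shows that memory across episodes achieves the first
property exactly and the second in the limit.

\textbf{Critic-based interventions} hand control to a backup policy when a cost
advantage~\cite{wagener} or a predicted total cost~\cite{wendl} becomes too
large. Within one episode, our bookkeeping is that of \prosh{} and of the soft
budget tracking of Brahmanage and Kumar~\cite{bcrl}. They prove safety in
stochastic CMDPs and point out that feasible policies may be excluded. Our
contribution is the choice of the budget across episodes.

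\textbf{Conservative exploration} uses the savings of a safe baseline to pay
for risky decisions~\cite{wu}. Algorithms with zero constraint violation, such
as~\cite{liu}, also learn the policy and assume no critic. Their bounds grow
with the size of the CMDP and with the inverse safety margin of the baseline.
We bound only the loss caused by the shield, and this loss has no such
dependence.

\textbf{Risk calibration} tunes a threshold so that a bounded loss has small
mean~\cite{bates,crc}, and has been used to limit deviations from a safe
policy~\cite{cpc}. Our additive rule has the form of the conformal controller
of~\cite{cdt}, and Theorem~\ref{thm:safety}(a) is the telescoping argument used
there. Theorem~\ref{thm:safety}(b) uses Loynes' monotonicity argument from
queueing theory~\cite{loynes}. Our certified rule uses testing by
betting~\cite{betting} and, as in~\cite{bates}, avoids a union bound through
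monotonicity. To our knowledge, the new ingredient is the analysis of a
uniformly randomized allowance. Its expected saving dominates the second moment
of the spending, which removes all problem-dependent constants from the rates.

\section{Background}

This section fixes the notation and the notions of safety during training.

\subsection{Key Concepts}

A \textbf{Constrained MDP} is a tuple $\M=\langle S,A,P,s_i,r,c\rangle$. The
state space $S$ is a standard Borel space, $s_i$ is the initial state, $A(s)$
is a finite nonempty set of actions, and $P(s,a)$ is the law of the next state.
The reward $r$ and the cost $c\ge0$ are bounded. Their discount factors
$\gamma_r,\gamma_c\in(0,1)$ may differ. All maps are assumed measurable.

\textbf{Paths and policies.}
A path is a sequence $\zeta=s_0a_0s_1a_1\ldots$ with $s_0=s_i$. A policy
chooses each action from the path so far and from private randomness. We write
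$\Pi$ for the set of policies.

\textbf{Discounted expectations.}
Let $\cR(\zeta)=\sum_t\gamma_r^tr(s_t,a_t)$ and
$\cC(\zeta)=\sum_t\gamma_c^tc(s_t,a_t)$. Their expectations under $\pi$ are
$\cR(\pi)$ and $\cC(\pi)$. The range of the return is
$\Lambda=\sup_\zeta\cR(\zeta)-\inf_\zeta\cR(\zeta)$.

\textbf{Q-values.}
Let $Q_b^*(s,a)$ be the least expected discounted cost when $a$ is played first
in $s$, and let $V_b^*(s)=\min_aQ_b^*(s,a)$. They satisfy the Bellman equation
$Q_b^*(s,a)=c(s,a)+\gamma_c\int V_b^*\,dP(s,a)$. A \emph{critic} is any bounded
function $Q_b$ of state-action pairs. We put $V_b(s)=\min_aQ_b(s,a)$, and the
\emph{backup policy} $\pi_b$ plays a minimizing action. Finally,
\[
\Delta_b=\|Q_b-Q_b^*\|_\infty,\qquad
\kappa=\frac{(1+\gamma_c)\Delta_b}{1-\gamma_c}.
\]

\subsection{Reinforcement Learning Problems}

Given a threshold $d\ge V_b^*(s_i)$, the constrained RL problem is to approach
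\[
\cR^*(d)=\sup\{\cR(\pi):\pi\in\Pi,\ \cC(\pi)\le d\}.
\]
Training proceeds in episodes $k=1,2,\ldots$, each of which produces a path.
Let $\cH_k$ be the history before episode $k$, including the choice of the
policy executed in it. Let $C_k$ and $R_k$ be the expected cost and reward of
that policy. Both are $\cH_k$-measurable random variables.

\begin{definition}[Safety during training]\label{def:safe}
A training process is
\begin{itemize}
\item \emph{$\delta$-safe} at $D$ if
$\Prob(C_k\le D\text{ for all }k)\ge1-\delta$;
\item \emph{mean-safe} at $D$ if $\E C_k\le D$ for every $k$;
\item \emph{cumulatively safe} at $D$ if $\E\sum_{k=1}^N(C_k-D)\le0$ for every
bounded random integer $N\ge0$ such that $\{N\ge k\}\in\cH_k$ for all $k$.
\end{itemize}
\end{definition}

The guarantee of \prosh{} is $0$-safety, which implies all three notions.

\paragraph{Why stochastic transitions are harder: an example.}
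The CMDP $\M_p$ has states $s_i$ and $h$, and an absorbing state. The only
action in $s_i$ leads to $h$ with probability $p$, and to the absorbing state
otherwise. In $h$, the actions \emph{take} and \emph{leave} both lead to the
absorbing state. The action \emph{take} has reward $1/\gamma_r$ and cost
$1/\gamma_c$. All other rewards and costs are zero, so $\Lambda=1$.

The exact critic $Q_b^*$ does not depend on $p$. A policy that is certified
from this critic alone must therefore be safe for all $p$, and can play
\emph{take} with probability at most $d$. In $\M_d$ it earns at most $d^2$,
while always playing \emph{take} is feasible and earns $d$. Thus \prosh{} can
miss the optimum by an arbitrarily large factor, even when $\Delta_b=0$.

\section{\rosh: Theoretical Foundations}\label{sec:theory}

\rosh{} has two parts. A \emph{shield-map} limits the risk taken within an
episode, according to a level $m$. A \emph{level rule} updates $m$ between
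episodes. Throughout this section we fix a critic $Q_b$ and, as
in~\cite{prosh}, a budget $x_0\ge V_b(s_i)$. The \emph{spare budget} is
\[
\sigma=x_0-V_b(s_i)\ge0 .
\]

\subsection{Charges and the Shield-map}

We charge each action for its estimated excess cost over the backup action.

\begin{definition}[Charge]
Let $\alpha(s,a)=Q_b(s,a)-V_b(s)\ge0$. The \emph{charge} of a path is
$\cZ(\zeta)=\sum_t\gamma_c^t\alpha(s_t,a_t)$, and $\cZ(\pi)$ is its expectation
under $\pi$. A policy is \emph{admissible} if $\cZ(\pi)\le\sigma$.
\end{definition}

The next lemma is a form of the performance difference identity~\cite{kakade}.

\begin{lemma}[Cost and charge]\label{lem:charge}
Every policy satisfies $|\cC(\pi)-V_b(s_i)-\cZ(\pi)|\le\kappa$. In particular,
every policy with $\cC(\pi)\le x_0-\kappa$ is admissible.
\end{lemma}

\begin{definition}[Shield-map]\label{def:shield}
For a policy $\pi$, called the \emph{actor}, and a level $m\ge0$, the policy
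$\Xi_m(\pi)$ acts as follows. It draws $U$ uniformly from $[0,1]$, hidden from
the actor, and sets a counter $u$ to the \emph{allowance} $mU$. At step $t$ the
actor proposes $a_t$. Let $v=\gamma_c^t\alpha(s_t,a_t)$.
\begin{itemize}
\item If $v\le u$, the shield plays $a_t$ and sets $u\gets u-v$.
\item If $v>u$, the shield \emph{intervenes}. It plays $a_t$ with probability
$u/v$ and $\pi_b(s_t)$ otherwise, sets $u\gets0$, and follows $\pi_b$ for the
rest of the episode.
\end{itemize}
The \emph{debit} $T$ is the total decrease of the counter, and $I\in\{0,1\}$
indicates an intervention.
\end{definition}

Both $T$ and $I$ are observed, and computing them requires only the critic.

\begin{lemma}[One shielded episode]\label{lem:episode}
An episode of $\Xi_m(\pi)$ can be coupled with a path $\zeta\sim\pi$,
independent of $U$, so that with $Z=\cZ(\zeta)$ we have $T=\min(Z,mU)$ and
$I=\mathbf 1\{Z>mU\}$. Moreover,
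\[
\cC(\Xi_m(\pi))\le x_0+\kappa+(\E T-\sigma),\qquad
\cR(\Xi_m(\pi))\ge\cR(\pi)-\Lambda\,\Prob(I=1).
\]
\end{lemma}

A level rule should thus keep the expected debit at most $\sigma$ for all
actors, and make interventions rare for admissible ones.

\subsection{Level Rules, Safety and Permissiveness}

In episode $k$ the learner chooses an actor $\pi_k$, and $\Xi_{m_k}(\pi_k)$ is
executed. We write $U_k,Z_k,T_k,I_k$ for the variables of that episode.

\begin{definition}[Additive rule]
Set $m_1=\sigma$ and $m_{k+1}=m_k+(\sigma-T_k)/4$.
\end{definition}

In words, the level is $\sigma$ plus a quarter of the budget saved so far.

\begin{theorem}[Safety of the additive rule]\label{thm:safety}
Under the additive rule:
\begin{itemize}
\item[(a)] For any adaptively chosen actors, training is cumulatively safe at
$x_0+\kappa$.
\item[(b)] For any fixed actor, admissible or not, training is mean-safe at
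$x_0+\kappa$.
\end{itemize}
\end{theorem}

Part~(b) holds for each single episode, although an episode may spend the
savings of earlier ones. The reason is that the expected savings never
decrease. We next bound the probability of an intervention.

\begin{theorem}[Permissiveness of the additive rule]\label{thm:perm}
Under the additive rule, for any adaptively chosen admissible actors and every
$k\ge1$,
\[
\Prob(I_k=1)\le\sqrt{\frac8{k+7}} .
\]
\end{theorem}

The theorem covers actors with $\cZ(\pi)=\sigma$, which leave no margin.
Intuitively, an actor with widely varying charges is sometimes cut short by the
random allowance, and what this saves is enough to raise the level.

Our second rule raises the level only when the next level has been certified as
safe.

\begin{definition}[Certified rule]
Fix $\delta\in(0,1)$. Start with $m=2\sigma$ and $W=1$. After each episode, set
\[
Y=\Bigl(1+\frac I2\Bigr)\frac Tm,\qquad
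W\gets W\Bigl(1+\frac{\sigma/m-Y}5\Bigr).
\]
If $W\ge1/\delta$, set $m\gets3m/2$ and $W\gets1$. When $\sigma=0$, keep $m=0$
throughout.
\end{definition}

The factor $1+I/2$ accounts for spending that an intervention has hidden and
that the next level would permit.

\begin{theorem}[Safety and permissiveness of the certified rule]\label{thm:cert}
Under the certified rule with a fixed actor $\pi$:
\begin{itemize}
\item[(a)] Training is $\delta$-safe at $x_0+\kappa$.
\item[(b)] If $\pi$ is admissible, then
$\Prob(I_k=1)\le18\sqrt{\ln(2/\delta)/k}$ for every $k\ge1$.
\end{itemize}
\end{theorem}

\section{Safe RL through Rollover Shielding}

We now place the shield in a training loop and state the main theorem. We then
show that its rates cannot be improved.

\subsection{Learning Algorithm}

Algorithm~\ref{alg} runs in blocks, as on-policy methods do. The updates
between blocks are arbitrary. Below, $x_0$ and $\kappa$ denote the values of
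the current block.

\begin{algorithm}[ht]
\caption{\rosh}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a level rule and, for the certified rule, $\delta\in(0,1)$
\For{block $j=1,2,\ldots$}
  \State From past data, choose an actor $\pi$, a critic $Q_b$, a budget
  $x_0\ge V_b(s_i)$ and a length $n$
  \State Restart the level rule with $\sigma=x_0-V_b(s_i)$ and
  $\delta_j=\delta/(j(j+1))$
  \For{$k=1,\ldots,n$}
    \State Run one episode of $\Xi_m(\pi)$ and store it
    \State Update $m$ from the observed $T$ and $I$
  \EndFor
\EndFor
\State \textbf{return} the last executed policy $\Xi_m(\pi)$
\end{algorithmic}
\end{algorithm}

Let $J_k(\pi)$ be the expected reward of the $k$-th episode of block $j$ when
its actor is $\pi$, given the history at the start of the block. Put
\[
\varepsilon_k=\sqrt{\frac8{k+7}}\quad\text{(additive rule)},\qquad
\varepsilon_k=18\sqrt{\frac{\ln(2/\delta_j)}k}\quad\text{(certified rule)}.
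\]

\begin{theorem}[Safety and near-optimality in stochastic CMDPs]\label{thm:main}
In every CMDP, Algorithm~\ref{alg} has the following properties.
\begin{itemize}
\item[(i)] Under the certified rule, with probability at least $1-\delta$, all
policies executed in all blocks have cost at most $x_0+\kappa$. Under the
additive rule, every episode has expected cost at most $x_0+\kappa$, given the
history at the start of its block.
\item[(ii)] The budget $x_0=d+\kappa$ is allowed. With it,
$J_k(\pi)\ge\cR(\pi)-\Lambda\varepsilon_k$ whenever $\cC(\pi)\le d$, and hence
\[
\sup_{\pi\in\Pi}J_k(\pi)\ge\cR^*(d)-\Lambda\varepsilon_k .
\]
\item[(iii)] If $d-V_b^*(s_i)>2\kappa$, the budget $x_0=d-\kappa$ is allowed.
With it, the cost bound in (i) is exactly $d$, and
\[
\sup_{\pi\in\Pi}J_k(\pi)\ge
\cR^*(d)-\Lambda\Bigl(\varepsilon_k+\frac{2\kappa}{d-V_b^*(s_i)}\Bigr).
\]
\end{itemize}
\end{theorem}

\paragraph{Removing the constraint.}
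The learner may therefore maximize $J_k$ over all actors. Every actor it tries
is safe in the sense of~(i), and every near-maximizer is near-optimal. Like the
result of~\cite{prosh}, this describes what the shield permits, and does not
say how quickly a given optimizer finds a maximizer. The theorem remains true
with any known upper bound in place of $\Delta_b$.

\begin{remark}[The slack is attained]
Take one state and two actions with costs $0$ and $2\Delta$. The constant
critic $Q_b=\Delta$ has error $\Delta$ and charges nothing. With $x_0=\Delta$,
always playing the second action is never overruled and costs
$2\Delta/(1-\gamma_c)=x_0+\kappa$.
\end{remark}

\begin{remark}[Finite episodes]
If episodes are cut after $H$ steps, apply Section~\ref{sec:theory} to the
actor that follows $\pi$ for $H$ steps and $\pi_b$ afterwards. Its $T$ and $I$
are known at step $H$. Its expected charge is at most $\cZ(\pi)$, so it is
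admissible whenever $\pi$ is.
\end{remark}

\begin{remark}[Reachability]\label{rem:reach}
Suppose the constraint bounds the probability of ever reaching an unsafe state
of a finite MDP. Make the unsafe states absorbing and free of cost, let
$c(s,a)$ elsewhere be the probability of entering one, and take $\gamma_c=1$.
With the exact critic, Lemma~\ref{lem:charge} holds with $\kappa=0$
(Appendix~\ref{app:lemmas}). No other proof in Section~\ref{sec:theory} uses
$\gamma_c<1$. With $x_0=d$, the additive rule thus makes every fixed actor
satisfy the constraint in each episode $k$, and overrules a safe one with
probability at most $\sqrt{8/(k+7)}$. This is consistent
with~\cite[Theorem~3]{heck}, which concerns shields that see a single path.
\end{remark}

\subsection{Lower Bounds}

We return to the family $\M_p$. A \emph{scheme} is any method that chooses
actions from past observations and private randomness. It knows $d$, the exact
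critic, and everything about $\M_p$ except $p$. It may be tailored to the case
$p=d$. In particular, any model-free shield combined with its best actor for
$\M_d$ is a scheme. Let $\E_p$ denote expectation in $\M_p$, and let
$L_k=d-\E_dR_k$ be the loss against the optimum in episode $k$ of $\M_d$.

\begin{theorem}[Limits of model-free shielding]\label{thm:lower}
In each item, assume that the scheme has the stated safety property at $d$ in
$\M_p$, for all $p\in(0,1)$. Then, for all $k,n\ge1$:
\begin{itemize}
\item[(a)] If it is $0$-safe and $d\in(0,1)$, then $L_k\ge d(1-d)$.
\item[(b)] If it is $\delta$-safe with $0<\delta\le\frac14$ and $d=\frac12$,
then $L_k\ge\frac1{24}\min\{1,\sqrt{\ln(1/\delta)/k}\}$.
\item[(c)] If it is cumulatively safe and $d=\frac12$, then
$\frac1n\sum_{k\le n}L_k\ge1/(72\sqrt n)$.
\item[(d)] If it is mean-safe and $d=\frac12$, then
$L_k\ge1/\bigl(40\sqrt{k(2+\ln k)}\bigr)$.
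\end{itemize}
\end{theorem}

By~(a), no amount of data reconciles optimality with the probability-one
guarantee of \prosh. By~(b), the rate in Theorem~\ref{thm:cert} is optimal in
both $k$ and $\delta$. By~(c), the rate in Theorem~\ref{thm:perm} is optimal
among cumulatively safe shields. By~(d), asking for mean-safety alone could
improve it by a factor of order $\sqrt{\ln k}$ at most.

\section{Conclusion}

A cost critic and one or two numbers carried between episodes suffice to shield
a stochastic CMDP while preserving optimality in the limit. The reward lost in
episode $k$ is of order $\Lambda/\sqrt k$, and this rate is optimal.

As in \prosh, the cost bound depends on the accuracy of the critic. Our
episode-wise guarantees also restart at each actor update. Only
Theorems~\ref{thm:safety}(a) and~\ref{thm:perm} cover an actor that changes in
every episode without a restart. We have not determined how much of the level
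can be kept after a small update, and we have not evaluated the method
experimentally.

\begin{thebibliography}{99}\small
\bibitem{alshiekh} M.~Alshiekh, R.~Bloem, R.~Ehlers, B.~K\"onighofer,
S.~Niekum, U.~Topcu. Safe reinforcement learning via shielding. AAAI, 2018.
\bibitem{altman} E.~Altman. \emph{Constrained Markov Decision Processes}.
Chapman \& Hall/CRC, 1999.
\bibitem{crc} A.~N. Angelopoulos, S.~Bates, A.~Fisch, L.~Lei, T.~Schuster.
Conformal risk control. arXiv:2208.02814, 2022.
\bibitem{bates} S.~Bates, A.~Angelopoulos, L.~Lei, J.~Malik, M.~I. Jordan.
Distribution-free, risk-controlling prediction sets. \emph{J. ACM} 68, 2021.
\bibitem{bcrl} J.~C. Brahmanage, A.~Kumar. Beyond hard constraints:
Budget-conditioned reachability for safe offline reinforcement learning.
arXiv:2603.22292, 2026.
\bibitem{robust} E.~Hamel-De le Court, T.~Badings, A.~Abate, F.~Belardinelli,
F.~Fabiano. Robust shielding for safe reinforcement learning.
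arXiv:2606.00270, 2026.
\bibitem{hbg} E.~Hamel-De le Court, F.~Belardinelli, A.~W. Goodall.
Probabilistic shielding for safe reinforcement learning. arXiv:2503.07671, 2025.
\bibitem{prosh} E.~Hamel-De le Court, G.~Ohlmann, F.~Belardinelli. \prosh:
Probabilistic shielding for model-free reinforcement learning.
arXiv:2510.15720, 2025.
\bibitem{heck} L.~Heck, F.~Mac\'ak, R.~Andriushchenko, M.~\v{C}e\v{s}ka,
S.~Junges. Shields to guarantee probabilistic safety in MDPs.
arXiv:2605.10888, 2026.
\bibitem{kakade} S.~Kakade, J.~Langford. Approximately optimal approximate
reinforcement learning. ICML, 2002.
\bibitem{cdt} J.~Lekeufack, A.~N. Angelopoulos, A.~Bajcsy, M.~I. Jordan,
J.~Malik. Conformal decision theory: Safe autonomous decisions from imperfect
predictions. arXiv:2310.05921, 2023.
\bibitem{liu} T.~Liu, R.~Zhou, D.~Kalathil, P.~R. Kumar, C.~Tian. Learning
policies with zero or bounded constraint violation for constrained MDPs.
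NeurIPS, 2021.
\bibitem{loynes} R.~M. Loynes. The stability of a queue with non-independent
inter-arrival and service times. \emph{Proc. Cambridge Philos. Soc.} 58, 1962.
\bibitem{cpc} D.~Prinster, C.~Fannjiang, J.~W. Park, K.~Cho, A.~Liu, S.~Saria,
S.~Stanton. Conformal policy control. arXiv:2603.02196, 2026.
\bibitem{wagener} N.~Wagener, B.~Boots, C.-A. Cheng. Safe reinforcement
learning using advantage-based intervention. ICML, 2021.
\bibitem{betting} I.~Waudby-Smith, A.~Ramdas. Estimating means of bounded
random variables by betting. \emph{J. R. Stat. Soc. B} 86, 2024.
\bibitem{wendl} M.~Wendl, Y.~As, M.~Prajapat, A.~Pollak, S.~Coros, A.~Krause.
Safe exploration via policy priors. arXiv:2601.19612, 2026.
\bibitem{wu} Y.~Wu, R.~Shariff, T.~Lattimore, C.~Szepesv\'ari. Conservative
bandits. ICML, 2016.
\end{thebibliography}

\appendix
\section{Technical Appendix: Theoretical Analysis}

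\subsection{Proofs of Lemmas~\ref{lem:charge} and~\ref{lem:episode}}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:charge}]
Let $e(s,a)=c(s,a)+\gamma_c\int V_b\,dP(s,a)-Q_b(s,a)$. The Bellman equation
and $\|V_b-V_b^*\|_\infty\le\Delta_b$ give $|e|\le(1+\gamma_c)\Delta_b$. Under
any policy,
\begin{equation}\label{eq:step}
\E\,c(s_t,a_t)=
\E\bigl[\alpha(s_t,a_t)+V_b(s_t)-\gamma_cV_b(s_{t+1})+e(s_t,a_t)\bigr].
\end{equation}
Multiply by $\gamma_c^t$ and sum over $t$. The terms in $V_b$ telescope to
$V_b(s_i)$, and the terms in $e$ contribute at most $\kappa$ in absolute value.
\end{proof}

In the setting of Remark~\ref{rem:reach}, the Bellman equation holds with
$\gamma_c=1$, so $e=0$ and \eqref{eq:step} gives
\[
V_b^*(s_i)+\E\sum_{t<n}\alpha(s_t,a_t)
=\E\Bigl[\sum_{t<n}c(s_t,a_t)+V_b^*(s_n)\Bigr].
\]
Since $V_b^*$ is nonnegative and is the least cost-to-go, the right side lies
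between $\E\sum_{t<n}c(s_t,a_t)$ and $\cC(\pi)$. Letting $n\to\infty$ gives
$\cC(\pi)=V_b^*(s_i)+\cZ(\pi)$, as claimed there.

\begin{proof}[Proof of Lemma~\ref{lem:episode}]
Draw $\zeta\sim\pi$ and $U$ independently. Let the shielded episode read its
states and proposals from $\zeta$ until an intervention, and use fresh
randomness from then on. Whether the shield intervenes at step $t$ depends only
on $U$ and $s_0a_0\ldots s_ta_t$, so the executed path has the law of
$\Xi_m(\pi)$.

The partial sums of $\cZ(\zeta)$ increase to $Z$. An intervention therefore
occurs exactly when $Z>mU$, and then $T=mU$. Otherwise $T=Z$ and the executed
path is $\zeta$. This proves the formulas for $T$ and $I$, and the reward
bound.

Before an intervention, the charge of each executed action equals the decrease
of the counter. At the intervention, it has conditional mean $(u/v)v=u$, which
is again the decrease of the counter. Afterwards it is zero, because
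$\alpha(s,\pi_b(s))=0$. Hence $\cZ(\Xi_m(\pi))=\E T$, and
Lemma~\ref{lem:charge} gives the cost bound.
\end{proof}

If $\sigma=0$, both rules keep $m=0$, so $T=0$. An admissible actor then has
$Z=0$ and $I=0$ almost surely, and Theorems~\ref{thm:safety}--\ref{thm:cert}
follow from Lemma~\ref{lem:episode}. We assume $\sigma>0$ in their proofs.

\subsection{Proof of Theorem~\ref{thm:safety}}

Write $m_{k+1}=F_k(m_k)$, where
\[
F_k(m)=m+\tfrac14\bigl(\sigma-\min(Z_k,mU_k)\bigr).
\]
The map $F_k$ is nondecreasing, because $m\mapsto\min(Z_k,mU_k)$ is
$1$-Lipschitz. Also $(3m+\sigma)/4\le F_k(m)\le m+\sigma/4$. Hence
$m_k\ge\sigma$ for all $k$, and each $m_k$ is bounded. By
Lemma~\ref{lem:episode},
\begin{equation}\label{eq:cost}
C_k-(x_0+\kappa)\le\E[T_k\mid\cH_k]-\sigma .
\end{equation}

\textbf{Part (a).} Multiply \eqref{eq:cost} by the $\cH_k$-measurable variable
$\mathbf 1\{N\ge k\}$, take expectations and sum over $k$. This gives
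\[
\E\sum_{k\le N}(C_k-x_0-\kappa)\le\E\sum_{k\le N}(T_k-\sigma)
=-4\,\E(m_{N+1}-\sigma)\le0 .
\]

\textbf{Part (b).} For a fixed actor, the pairs $(Z_k,U_k)$ are independent and
identically distributed, and so are the maps $F_k$. By monotonicity and
$F_1(\sigma)\ge\sigma$,
\[
m_{k+1}=F_k\circ\dots\circ F_2\bigl(F_1(\sigma)\bigr)
\ge F_k\circ\dots\circ F_2(\sigma).
\]
The right side applies $k-1$ of these maps to $\sigma$, so it has the law of
$m_k$. Thus $\E m_{k+1}\ge\E m_k$, and
$\E T_k=\sigma-4(\E m_{k+1}-\E m_k)\le\sigma$. Taking expectations in
\eqref{eq:cost} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:perm}}

\textbf{One episode.} Condition on $\cH_k$, which fixes the actor and the level
$m$, and drop the index $k$. Put
\[
q=\sigma/m,\qquad z=\min(Z/m,1),\qquad y=T/m=\min(z,U).
\]
Almost surely $I=\mathbf 1\{U<z\}$. Integrating over $U$ gives
\begin{equation}\label{eq:moments}
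\E[I\mid Z]=z,\qquad \E[y\mid Z]=z-\frac{z^2}2,\qquad
\E[yI\mid Z]=\frac{z^2}2 .
\end{equation}
For an admissible actor, it follows that
\begin{equation}\label{eq:int}
\Prob(I=1)=\E z\le q .
\end{equation}
Let $g=q-\E y$. By \eqref{eq:moments}, \eqref{eq:int} and $0\le y\le z$, we
have $g\ge\E z^2/2\ge\E y^2/2\ge0$. Since $q\le1$,
\begin{equation}\label{eq:second}
\E(q-y)^2=\E y^2+2qg-q^2\le(2+2q)g-q^2\le(3+q)g-q^2 .
\end{equation}
The next level is $m(1+w)$ with $w=(q-y)/4$, and $1+w\ge(3+q)/4$ because
$y\le1$. The identity $\frac1{1+w}=1-w+\frac{w^2}{1+w}$ and \eqref{eq:second}
give
\[
\E\frac1{1+w}\le1-\frac g4+\frac{(3+q)g-q^2}{4(3+q)}
=1-\frac{q^2}{4(3+q)}\le1-\frac{q^2}{16}.
\]

\textbf{Induction.} With $q_k=\sigma/m_k$, we have shown
$\E[q_{k+1}\mid\cH_k]\le q_k-q_k^3/16$. Let $b_k=\E q_k\in(0,1]$. Jensen's
inequality gives $b_{k+1}\le b_k(1-b_k^2/16)$. Since $(1-x)^{-2}\ge1+2x$ on
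$[0,1)$,
\[
b_{k+1}^{-2}\ge b_k^{-2}+\tfrac18 .
\]
From $b_1=1$ we get $b_k^{-2}\ge(k+7)/8$. Finally, $\Prob(I_k=1)\le b_k$ by
\eqref{eq:int}. \qed

\subsection{Proof of Theorem~\ref{thm:cert}}

The possible levels are $m^{(l)}=2\sigma(3/2)^l$ for $l\ge0$. The pairs
$(Z_k,U_k)$ are independent and identically distributed, and this remains true
from the stopping time at which a given level is reached. At a level $m$,
define $q,z,y$ as in the previous proof. Now $q\le\frac12$, and
$Y=(1+I/2)y\in[0,\frac32]$. The variable $W$ is multiplied by $1+w$, where
$w=(q-Y)/5\in[-\frac3{10},\frac1{10}]$. Since $Y=3U/2$ when $U<z$ and $Y=z$
otherwise,
\begin{equation}\label{eq:Y}
\E[Y\mid Z]=z-\frac{z^2}4,\qquad
\E[Y^2\mid Z]=\frac34z^3+z^2(1-z)\le z^2 .
\end{equation}

\textbf{Part (a).} Let $\phi(m)=\E\min(Z,mU)$ be the expected debit at level
$m$. It is nondecreasing, and $\phi(2\sigma)\le\E[2\sigma U]=\sigma$. By
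Lemma~\ref{lem:episode}, it suffices to show that with probability at least
$1-\delta$, no level with $\phi(m)>\sigma$ is reached.

We first claim that, at level $m$,
\begin{equation}\label{eq:next}
\E Y\ge\phi(3m/2)/m .
\end{equation}
Indeed, $\E[\min(Z/m,3U/2)\mid Z]$ equals $z-z^2/3$ if $Z\le m$. If $Z>m$, it
is at most $\frac34$, and $z=1$. In both cases it is at most $z-z^2/4$, so
\eqref{eq:Y} proves the claim.

If all the levels satisfy $\phi\le\sigma$, there is nothing to prove. Otherwise
let $m$ be the last one that does. Then $\phi(3m/2)>\sigma$, so $\E Y>q$ by
\eqref{eq:next}. While the rule is at this level, $W$ is therefore a
nonnegative supermartingale started at $1$. By Ville's maximal inequality, it
ever reaches $1/\delta$ with probability at most $\delta$. Outside this event,
the rule never goes beyond level $m$.

\textbf{Part (b).} Fix a level and let $g=q-\E Y$. By \eqref{eq:int} and
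\eqref{eq:Y}, $g\ge\E z^2/4\ge\E Y^2/4\ge0$. Since $q\le\frac12$,
\[
\E(q-Y)^2=\E Y^2+2qg-q^2\le5g-q^2 .
\]
Using $\ln(1+w)\ge w-w^2$ for $w\ge-\frac12$, we obtain
\[
\E\ln(1+w)\ge\frac g5-\frac{5g-q^2}{25}=\frac{q^2}{25}.
\]
Let $\tau$ be the number of episodes spent at this level, given that it is
reached, and let $\ell=\ln(2/\delta)$. Up to and including the last of these
episodes, $W\le1.1/\delta$, so $\ln W\le\ell$. Wald's identity for
$\min(\tau,n)$, followed by $n\to\infty$, gives $\E\tau\le25\ell/q^2$.

The sequence $q_k=\sigma/m_k$ is nonincreasing. Write $q^{(l)}=\sigma/m^{(l)}$.
For any $\theta>0$, \eqref{eq:int} gives
\[
\Prob(I_k=1)\le\E q_k\le\frac1k\,\E\sum_{n\le k}q_n
\le\theta+\frac1k\sum_{l:\,q^{(l)}>\theta}\frac{25\ell}{q^{(l)}}
\le\theta+\frac{75\ell}{k\theta}.
\]
The last step sums a geometric progression of ratio $\frac32$. With
$\theta=\sqrt{75\ell/k}$, the bound is
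$2\sqrt{75\ell/k}\le18\sqrt{\ell/k}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Condition on the history at the start of block $j$. The actor, critic, budget
and length are then fixed, so the results of Section~\ref{sec:theory} apply.

\textbf{Part (i).} For the additive rule, this is Theorem~\ref{thm:safety}(b).
For the certified rule, block $j$ violates the bound with conditional
probability at most $\delta_j$, by Theorem~\ref{thm:cert}(a), and
$\sum_j\delta_j=\delta$.

\textbf{Part (ii).} We have $V_b(s_i)\le V_b^*(s_i)+\Delta_b\le d+\kappa$, so
the budget is allowed. By Lemma~\ref{lem:charge}, every $\pi$ with
$\cC(\pi)\le d$ is admissible. Theorem~\ref{thm:perm} or
Theorem~\ref{thm:cert}(b) gives $\Prob(I_k=1)\le\varepsilon_k$, and
Lemma~\ref{lem:episode} gives $J_k(\pi)\ge\cR(\pi)-\Lambda\varepsilon_k$.

\textbf{Part (iii).} We have $d-\kappa>V_b^*(s_i)+\kappa\ge V_b(s_i)$, so the
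budget is allowed. Let $\cC(\pi)\le d$ and $\theta=2\kappa/(d-V_b^*(s_i))<1$.
Let $\pi'$ toss a coin at the start, and follow a policy of least cost with
probability $\theta$ and $\pi$ otherwise. Then
$\cC(\pi')\le d-2\kappa=x_0-\kappa$, so $\pi'$ is admissible. As in part (ii),
\[
J_k(\pi')\ge\cR(\pi')-\Lambda\varepsilon_k
\ge\cR(\pi)-\Lambda(\theta+\varepsilon_k).
\]
Take the supremum over $\pi$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\xi_k$ indicate that episode $k$ reaches $h$. In $\M_p$ these variables
are independent Bernoulli$(p)$, and independent of the private randomness. Let
$f_k$ be the probability of playing \emph{take} in episode $k$, given $\cH_k$
and $\xi_k=1$. It is a function of $\xi_1,\ldots,\xi_{k-1}$ and the private
randomness, and this function does not depend on $p$. We have
\[
C_k=R_k=pf_k,\qquad L_k=d\,\E_d(1-f_k).
\]

\textbf{Part (a).} Safety gives $f_k\le d/p$ almost surely in $\M_p$. The laws
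of $(\xi_1,\ldots,\xi_{k-1})$ for $p\in(0,1)$ are mutually absolutely
continuous, so this inequality also holds almost surely in $\M_d$. Letting
$p\to1$ along a sequence gives $f_k\le d$, and $L_k\ge d(1-d)$.

\medskip
In the remaining parts, $d=\frac12$ and $p=\frac12+\eta$. We write $\kl$ for
the relative entropy between Bernoulli laws. For $\eta\le\frac14$,
\begin{equation}\label{eq:kl}
\kl(\tfrac12,p)=-\tfrac12\ln(1-4\eta^2)\le\tfrac83\eta^2 .
\end{equation}

\textbf{Part (b).} Take $\eta=\frac14\min\{1,\sqrt{\ln(1/\delta)/k}\}$ and
$B=\{1-f_k<\eta\}$. The inequality $pf_k\le\frac12$ implies
$1-f_k\ge\eta/p\ge\eta$, so $\Prob_p(B)\le\delta$. By \eqref{eq:kl}, the data
processing inequality, and $\kl(a,b)\ge a\ln(1/b)-\ln2$,
\[
\tfrac16\ln(1/\delta)\ge k\,\kl(\tfrac12,p)
\ge\Prob_{1/2}(B)\ln(1/\delta)-\ln2 .
\]
Since $\delta\le\frac14$, we get $\Prob_{1/2}(B)\le\frac16+\frac12=\frac23$.
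Hence $L_k\ge\eta/6$.

\textbf{Part (c).} Take $\eta=1/(4\sqrt n)$ and $\beta=\eta n/4=\sqrt n/16$.
Let $G_k=\sum_{j\le k}(1-f_j)$, and let $N$ be the largest
$k\in\{0,\ldots,n\}$ with $G_k\le\beta$. For $1\le k\le n$ we have
$\{N\ge k\}=\{G_k\le\beta\}\in\cH_k$. Since $C_k-\frac12=\eta-p(1-f_k)$ in
$\M_p$, cumulative safety gives
\[
0\ge\E_p[\eta N-pG_N]\ge\eta n\,\Prob_p(G_n\le\beta)-\beta .
\]
Thus $\Prob_p(G_n>\beta)\ge\frac34$. By \eqref{eq:kl} and Pinsker's inequality,
the total variation distance between the laws of the first $n$ episodes in
$\M_p$ and $\M_{1/2}$, private randomness included, is at most
$\sqrt{1/12}<0.3$. Hence $\Prob_{1/2}(G_n>\beta)\ge0.45$, and
\[
\sum_{k\le n}L_k=\tfrac12\E_{1/2}G_n\ge\frac{0.45\sqrt n}{32}
\ge\frac{\sqrt n}{72}.
\]

\textbf{Part (d).} Take $\rho=2+\ln k$ and $\eta=1/(2\sqrt{\rho k})<\frac12$.
Mean-safety gives $\E_p(1-f_k)\ge\eta/p\ge\eta$. Let $\Gamma$ be the likelihood
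ratio of $(\xi_1,\ldots,\xi_k)$ in $\M_p$ with respect to $\M_{1/2}$. Then
\[
\E_{1/2}\Gamma^\rho=\Bigl(\frac{(1+2\eta)^\rho+(1-2\eta)^\rho}2\Bigr)^k
\le\cosh(2\eta\rho)^k\le e^{2\eta^2\rho^2k}=e^{\rho/2}.
\]
H\"older's inequality and $0\le1-f_k\le1$ give
\[
\eta\le\E_{1/2}[(1-f_k)\Gamma]\le e^{1/2}(2L_k)^{1-1/\rho}.
\]
With $x=\eta e^{-1/2}$, this reads $2L_k\ge x\cdot x^{1/(\rho-1)}$. Moreover,
\[
\ln(1/x)\le1.2+\tfrac12\ln k+\tfrac12\ln\rho\le1.7(\rho-1),
\]
because $\rho-1=1+\ln k$ and $\ln\rho\le\rho-1$. Therefore
$L_k\ge e^{-2.2}\eta/2\ge1/(40\sqrt{\rho k})$. \qed

\end{document}
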